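\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Ib}{\mathbf I}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\gms}{\gamma_{\mathrm{ms}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Closing the Stability Gap: When the Mean-Square Threshold\\ of SGD Is Exact in Linear Regression}
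\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest constant stepsize at which a single run of online stochastic gradient descent (SGD) stays stable in Gaussian linear regression. The stepsize $\gms$ at which the \emph{expected} risk starts to diverge is classical, but an expectation can be carried by rare runs. We bound the relative gap between the two thresholds from both sides in terms of the covariance spectrum. For $\lambda_i\asymp(i+r)^{-a}$ with effective rank $r$ above a constant, the bounds match and show a phase transition at $a=2$. (i) If $1<a<2$, the gap is exactly zero: every stepsize above $\gms$ makes almost every run diverge exponentially. (ii) If $a=2$, the gap is $\exp(-\Theta(r^2))$. (iii) If $a>2$, it is $\Theta(r^{-2(a-1)/(a-2)})$. We also determine how the gap scales in finite dimension, where it is always positive. Just above $\gms$, a typical run in cases (ii) and (iii) has excess risk $O(1/t+\sigma^2)$ although the expected risk grows exponentially. The proofs extend the weighted feedback absorption argument of \citet{zhao2026} from the mean of the risk to its second moment and to a fractional moment.
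\end{abstract}

\section{Introduction}
How large the stepsize may be is one of the first questions about any gradient method. For SGD it is usually answered through second moments. In linear regression with Gaussian features whose covariance $\Hb$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\gms\in(0,1/\lambda_1)$ solve
\begin{equation}\label{eq:ms}
\sum_i\frac{\gms\lambda_i}{2(1-\gms\lambda_i)}=1.
\end{equation}
The expected risk is bounded below this stepsize and grows exponentially above it \citep{horowitz1981,feuer1985}. Criteria of this type underlie the linear stability theory of deep learning \citep{wu2018,mulayoff2024} and recent measurements of the edge of stability in language models \citep{cai2026}.

Training, however, produces a single run. Without label noise, its error is the random matrix product
\begin{equation}\label{eq:product}
\wb_t-\wb^*=(\Ib-\gamma\xb_t\xb_t^\top)\cdots(\Ib-\gamma\xb_1\xb_1^\top)(\wb_0-\wb^*).
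\end{equation}
The almost sure growth rate of such products decides which minima SGD can reach \citep{chemnitz2025}, and a product can tend to zero while its second moment diverges. The two notions of stability are often expected to be close \citep{meterez2026}, and \citet{bulatov2023} asked when \eqref{eq:product} tends to zero for Gaussian features. For isotropic $\Hb$ this reduces to a scalar computation. For the decaying spectra of high-dimensional regression, the following problem has, to our knowledge, remained open:
\begin{center}
\emph{Can $\gms$ be the exact threshold for a single run, and how far off is it otherwise?}
\end{center}

\paragraph{Why the Tail of the Spectrum Decides.}
Our starting point is the analysis of tail-averaged SGD by \citet{zhao2026}. They show that gradient noise moves error from fast eigendirections into slow ones, which store it for a long time. They control its repeated return by a weighted Volterra inequality that bounds itself. Their results concern the expected risk when this feedback is small. At $\gms$ the feedback has gain one, and the same transfer leads to two competing effects.
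\begin{enumerate}
\item \emph{Storage in slow modes.} Error spread over many slow modes fluctuates very little. If it spends enough of its time there, a typical run follows the mean and diverges when the mean does.
\item \emph{Return to fast modes.} Error held in fast modes is multiplied by random factors. These lower the typical error relative to the mean. If the error returns often enough, the losses add up to a stability margin.
\end{enumerate}
We prove that the balance changes at the decay rate $\lambda_i\asymp i^{-2}$.

\paragraph{Main Contributions.} Table~\ref{tab:1} lists the resulting rates.
\begin{itemize}
\item \textbf{Exactness of the Mean-Square Threshold:} A spectral integral bounds the gap from above (Theorem~\ref{thm:upper}). For a broad class of fixed spectra, including $\lambda_i=i^{-a}$ with $a$ close to $1$, the gap is exactly zero.
\item \textbf{Stability beyond the Mean-Square Threshold:} We give two lower bounds on the gap, together with a risk bound inside it (Theorems~\ref{thm:lower} and~\ref{thm:marginal}). The gap is positive whenever $\lambda_i=O(i^{-2})$.
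\item \textbf{Matching Rates for Power Laws:} For every decay exponent $a>1$ and large effective rank, in finite or infinite dimension, we determine the gap up to constant factors. At $a=2$ the constants are in the exponent (Corollary~\ref{cor:power}).
\end{itemize}

\paragraph{Notation.}
Vectors are written in the eigenbasis of $\Hb$. For a bounded sequence $v\ge0$, let $\|\eta\|_v^2=\sum_iv_i\eta_i^2$. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants unless stated otherwise. We abbreviate $\min\{x,y\}$ to $x\wedge y$ and $\max\{x,0\}$ to $x_+$.

\section{Related Work}
\paragraph{Mean-Square and Almost Sure Stability of SGD.}
Exact mean-square thresholds are known for general minibatch linearizations \citep{ma2021,mulayoff2024}; \citet{valeyre2026} gives a recent treatment of \eqref{eq:ms}. \citet{nascimento2000} showed that almost sure and mean-square learning curves differ at large stepsizes. \citet{gurbuzbalaban2021} found, for isotropic Gaussian data, a range of stepsizes with a stationary law of infinite variance. \citet{ziyin2023} and \citet{chemnitz2025} describe stability through a Lyapunov exponent, which in general has no closed form. In the proportional limit the loss concentrates over a fixed number of epochs \citep{paquette2021}. That limit does not determine the behavior as $t\to\infty$ on a fixed problem.

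\paragraph{Volterra Analyses of Linear Regression.}
The expected risk under power-law spectra was studied by \citet{berthier2020} and \citet{velikanov2023}. We use generating functions as in the latter work, and Parseval's identity as in \citet{yarotsky2025}. From \citet{zhao2026} we take the martingale expansion over the whole trajectory, the absorption of a weighted feedback sum, and the midpoint split of a convolution. They credit the last two devices in part to \citet{li2025}.

\paragraph{Disordered Pinning Models.}
Our transition is an analogue of the criterion of \citet{harris1974}. Consider a randomly weighted renewal process with kernel $n^{-1-\alpha}$. Its typical and averaged critical points coincide at weak disorder if $\alpha<1/2$ \citep{alexander2008,lacoin2010}. They differ if $\alpha>1/2$ \citep{derrida2009,alexander2009} or $\alpha=1/2$ \citep{giacomin2010,berger2018}. The Volterra kernel of SGD has $\alpha=1-1/a$. The use of second moments on one side and fractional moments on the other comes from this literature. Comparing the logarithm of a martingale with its quadratic variation \citep{comets2003}, and exploiting the growth of moments of order between one and two \citep{junk2024}, come from directed polymers. Those theorems concern sums of positive path weights. They do not apply to \eqref{eq:product}, whose factors do not commute and have entries of both signs.

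\section{Problem Setup and Preliminaries}
\subsection{Constant-Stepsize SGD and Model Assumptions}
We work in $\mathbb R^d$, or in $\ell_2$ if $d=\infty$. From a deterministic $\wb_0$, SGD performs the updates
\[
\wb_t=\wb_{t-1}+\gamma\bigl(y_t-\la\wb_{t-1},\xb_t\ra\bigr)\xb_t .
\]
\begin{assumption}[Gaussian Linear Model]
The features are $\xb_t\sim\mathcal N(0,\Hb)$ with all $\lambda_i>0$ and $\tr\Hb<\infty$. The labels are $y_t=\la\wb^*,\xb_t\ra+\xi_t$ with $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. All $\xb_t$ and $\xi_t$ are independent.
\end{assumption}
This assumption is in force throughout. The excess risk is the random variable $\cE_t=\frac12\la\wb_t-\wb^*,\Hb(\wb_t-\wb^*)\ra$, and $\cF_t$ is the $\sigma$-field of the first $t$ samples. The first summand of \eqref{eq:ms} is at most one, so
\begin{equation}\label{eq:msbounds}
\gms\lambda_1\le2/3,\qquad 2/3\le\gms\tr\Hb\le2 .
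\end{equation}

\subsection{Stability of a Single Run}
\begin{definition}
A stepsize $\gamma$ is \emph{stable} if $\limsup_t\E[\cE_t^{3/4}]\le C_{\Hb,\gamma}\,\sigma^{3/2}$ for all $\wb_0,\wb^*,\sigma$. It is \emph{explosive} if $\liminf_tt^{-1}\log\cE_t>0$ almost surely for all $\wb_0\ne\wb^*$ and all $\sigma$.
\end{definition}
At a stable stepsize the risk is bounded in probability, and it tends to zero in probability if $\sigma=0$. If $d<\infty$, the matrix product in \eqref{eq:product} then also tends to zero exponentially almost surely, because the $3/2$-moment of its operator norm is submultiplicative. We do not assume that stability is monotone in $\gamma$, so we measure the gap by two numbers:
\begin{align*}
\delta_-&:=\sup\{\delta:\text{every }\gamma<(1+\delta)\gms\text{ is stable}\},\\
\delta_+&:=\inf\{\delta:\text{every }\gamma>(1+\delta)\gms\text{ is explosive}\}.
\end{align*}
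No stepsize is both stable and explosive, so $\delta_-\le\delta_+$. We will bound $\delta_-$ from below and $\delta_+$ from above.

\subsection{Rescaled Error and Mean Feedback}
Let $\eta_t=\wb_t-\wb^*$ and
\[
\mu_i=\gamma\lambda_i,\quad\kappa_i=2\mu_i(1-\mu_i),\quad\beta^2=\sum_i\mu_i^2,\quad\nu=\gamma\sigma^2,\quad f=\|\eta\|_\mu^2,\quad\bar f=f+\nu .
\]
Thus $f_t:=f(\eta_t)=2\gamma\cE_t$. One step maps $\eta$ to $\eta'=\eta-\zeta u$, where $u=\sqrt\gamma\,\xb$ and the residual $\zeta=\la u,\eta\ra-\sqrt\gamma\,\xi$ has variance $\bar f$. A prime always marks a value after one step from a fixed $\eta$. Since $\E[\zeta u_i]=\mu_i\eta_i$ and $\E[\zeta^2u_i^2]=\mu_i\bar f+2\mu_i^2\eta_i^2$, we have
\begin{equation}\label{eq:mean}
\E\,\eta_i'^2=(1-\kappa_i)\eta_i^2+\mu_i\bar f,\qquad
\E\|\eta'\|_v^2=\|\eta\|_{Pv}^2+\nu\la\mu,v\ra,
\end{equation}
where $(Pv)_i:=(1-\kappa_i)v_i+\mu_i\la\mu,v\ra$. Define
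\[
v^n=P^n\mu,\quad q_i(s)=\frac{\mu_i}{s+\kappa_i},\quad K(s)=\la\mu,q(s)\ra,\quad D(s)=1-K(s),\quad T(s)=\sum_i\mu_i\wedge s .
\]
If $\nu=0$, then $\E[f_{t+n}\mid\cF_t]=\|\eta_t\|_{v^n}^2$. Solving $(1+s-P)\hat v=\mu$ coordinatewise gives
\begin{equation}\label{eq:gen}
\sum_{n\ge0}(1+s)^{-n-1}v^n=q(s)/D(s)
\end{equation}
for complex $s\notin\{-\kappa_i\}$ at which the series converges absolutely in $\ell_\infty$.

For $\gamma<1/\lambda_1$, unrolling \eqref{eq:mean} gives the Volterra equation
\[
\E f_t=\sum_i\mu_i(1-\kappa_i)^t\eta_{0,i}^2+\sum_{j<t}\Bigl(\sum_i\mu_i^2(1-\kappa_i)^{t-1-j}\Bigr)(\E f_j+\nu).
\]
Its first term tends to zero and its kernel has mass $K(0)$, which equals one at $\gms$. For $\gamma<\gms$ it follows that $\limsup_t\E f_t\le\nu K(0)/(1-K(0))$. These stepsizes are stable by Jensen's inequality, so $\delta_-\ge0$.

\section{Main Results}
We state the general bounds in Section~\ref{sec:general} and evaluate them for power laws in Section~\ref{sec:power}. They involve three spectral quantities:
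\[
R=\frac{(\tr\Hb)^2}{\tr\Hb^2},\qquad
\tau(z)=\frac{\sum_i\lambda_i\wedge z}{\tr\Hb},\qquad
A(z)=\frac{\sum_i\lambda_i^2/(z+\lambda_i)}{z\sum_i\lambda_i^2/(z+\lambda_i)^2}\in\Bigl[1,1+\frac{\lambda_1}z\Bigr].
\]
Here $R$ is an effective rank, and $\tau(z)$ is the fraction of the trace that lies below level $z$. The ratio $A(z)$ will bound the amplification of error over the time scale $1/(\gamma z)$.

\subsection{Upper and Lower Bounds on the Stability Gap}\label{sec:general}
\begin{theorem}[Upper Bound]\label{thm:upper}
There are universal constants $c,C>0$ with the following property. If $0\le\lambda\le\lambda_1/2$ and
\[
J(\lambda):=\frac1{\tr\Hb}\int_\lambda^{\lambda_1}\Bigl(A(z)+\frac{A(z)^2}R\Bigr)dz\le c,
\]
then $\delta_+\le C\tau(\lambda)$. In particular, $J(0)\le c$ implies $\delta_-=\delta_+=0$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal constants $c_0\in(0,1)$ and $c,C>0$ with the following property. Suppose that
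\[
k^*:=\sup\{i:\ i^2\lambda_i>c_0\tr\Hb^2/\tr\Hb\}
\]
is finite. Then $\delta_-\ge c/(Rk^*)$. Moreover, for $1\le\gamma/\gms\le1+c/(Rk^*)$ and all $t\ge1$,
\[
\bigl(\E\,\cE_t^{3/4}\bigr)^{4/3}\le CR(k^*)^2\Bigl(\frac{\tr\Hb\cdot\|\wb_0-\wb^*\|^2}t+\sigma^2\Bigr).
\]
\end{theorem}

Note that $k^*\ge1$. Theorem~\ref{thm:lower} draws its margin from fluctuations at one spectral scale. Near the decay rate $i^{-2}$, no single scale need suffice. The next theorem adds up the contributions of many scales.

\begin{theorem}[Lower Bound near the Critical Decay]\label{thm:marginal}
There is a universal constant $C$ with the following property. Suppose that $\lambda_i\le B\tr\Hb\cdot i^{-5/3}$ for some $B\ge1$ and all $i$. Suppose also that for some index $m$ and some $\lambda\in(0,\lambda_m)$,
\begin{equation}\label{eq:overlap}
\frac{m\lambda_m^4}{\lambda_1^2(\tr\Hb)^3}\int_\lambda^{\lambda_m}\frac{dz}{\tau(z)^2}\ge C .
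\end{equation}
Let $\Gamma=2B\tr\Hb/\lambda$. Then $\delta_-\ge\Gamma^{-C}$. For $1\le\gamma/\gms\le1+\Gamma^{-C}$, the risk bound of Theorem~\ref{thm:lower} holds with $\Gamma^C$ in place of $CR(k^*)^2$.
\end{theorem}

\subsection{Polynomially Decaying Spectra}\label{sec:power}
\begin{corollary}[Matching Bounds under Polynomial Decay]\label{cor:power}
Fix $a>1$ and $\theta\in(0,1]$. Let $\theta(i+r)^{-a}\le\lambda_i\le(i+r)^{-a}$ for all $i\le d$, where $r$ is an integer and $r_0(a,\theta)\le r\le d\le\infty$. Then $R\asymp r$, and both $\delta=\delta_-$ and $\delta=\delta_+$ satisfy
\[
\delta\asymp\frac1{rd}\quad(a<2),\qquad
\log\frac1\delta\asymp r^2\wedge\log d\quad(a=2),\qquad
\delta\asymp\frac1{r\,(d\wedge r^{a/(a-2)})}\quad(a>2).
\]
The constants depend only on $a$ and $\theta$. For $a<2$ and $d=\infty$, the statement means $\delta=0$.
\end{corollary}

\begin{table}[t]
\centering
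\caption{Relative gap between the single-run threshold and $\gms$, for large effective rank.}\label{tab:1}
\begin{tabular}{lll}
\toprule
Spectrum&Dimension&Gap (upper and lower bound)\\
\midrule
$\lambda_i\asymp(i+r)^{-a}$, $1<a<2$&$\infty$&exactly $0$\\
$\lambda_i\asymp(i+r)^{-2}$&$\infty$&$\exp(-\Theta(r^2))$\\
$\lambda_i\asymp(i+r)^{-a}$, $a>2$&$\infty$&$\Theta(r^{-2(a-1)/(a-2)})$\\
$\lambda_i\asymp(i+r)^{-a}$, $1<a<2$&$d\ge r$&$\Theta(1/(rd))$\\
$\lambda_i\asymp\lambda_1$ (the case $r=d$)&$d$&$\Theta(1/d^2)$\\
\bottomrule
\end{tabular}
\end{table}

A positive gap needs no assumption on the effective rank. A zero gap does need one, as the second part of the next corollary shows.

\begin{corollary}[Spectra of Arbitrary Effective Rank]\label{cor:pure}
\leavevmode
\begin{enumerate}
\item If $\sup_ii^2\lambda_i<\infty$, then $\delta_->0$.
\item There are $1<a_0\le a_1<2$ such that, for $\lambda_i=i^{-a}$ and $d=\infty$, we have $\delta_+=0$ if $1<a<a_0$ and $\delta_->0$ if $a>a_1$.
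\end{enumerate}
\end{corollary}

\section{Overview of Proof Techniques}
Above $\gms$ the feedback in the mean has gain $K(0)>1$ and cannot be absorbed. We find two other feedback loops whose gain is small. The first carries the fluctuations around the growing mean (Section~\ref{sec:second}). The second carries a fractional moment (Section~\ref{sec:frac}).

Both arguments depend on the size of one-step fluctuations. If $\nu=0$, then $\|\eta'\|^2-\|\eta\|^2=\zeta^2(\|u\|^2-2)$. Near $\gms$ with $R$ large, $\|u\|^2$ is close to $2$. The fluctuation is therefore of order $\beta f\asymp f/\sqrt R$, much smaller than $f$. The next lemma, proved in Appendix~\ref{app:onestep}, keeps track of this cancellation for general weights.

\begin{lemma}[One-Step Fluctuations]\label{lem:step}
For every bounded $v\ge0$:
\begin{enumerate}
\item $\bigl\|\,\|\eta'\|_v^2-\|\eta\|_v^2\bigr\|_{L^2}\lesssim(\|v\|_\infty+\la\mu,v\ra)\bar f$.
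\item $\Var\|\eta'\|_v^2\ge4\bar f^2\sum_i\mu_i^2v_i^2$.
\item If $\nu=0$, then $\Var\|\eta'\|_v^2\lesssim f\sum_i(Pv-v)_i^2\eta_i^2/\mu_i+f^2\sum_i\mu_i^2v_i^2$.
\end{enumerate}
\end{lemma}

\subsection{Feedback Absorption for the Second Moment of the Risk}\label{sec:second}
Suppose that $\nu=0$ and $K(\rho)=1$ for some $\rho>0$. Then $q:=q(\rho)$ satisfies $Pq=(1+\rho)q$. With $Q_t=\|\eta_t\|_q^2$, the process $(1+\rho)^{-t}Q_t$ is a martingale. To show that a typical run grows, we bound the quadratic variation of this martingale. Below, $L$ is the universal constant of Lemma~\ref{lem:large}, which handles the stepsizes $\gamma\ge L/\tr\Hb$.

\begin{lemma}[Second-Moment Absorption]\label{lem:second}
Let $\nu=0$, $\sum_i\mu_i\le L$, $\mu_1\le1/2$, and $K(\rho)=1$ with $\rho>0$. Put
\[
I_j=\int_{2\rho}^\infty\Bigl(1\wedge\frac{\mu_1}s\Bigr)^2\frac{ds}{D(s)^j},\qquad j=1,2.
\]
If $\mu_1+I_1+\beta^2I_2$ is below a universal constant, then $\sum_{t\ge0}(1+2\rho)^{-2t}\,\E f_t^2\lesssim I_2Q_0^2$.
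\end{lemma}

\begin{proof}
Write $\omega=1+2\rho$. We have $\mu_i\le\kappa_i\le2\mu_i$, hence $q_i\le1$. Since $K(s)\le\beta^2/s$, also $\rho\le\beta^2\le L\mu_1$. Finally $\mu\le(\rho+2\mu_1)q$, so $v^n\lesssim(1+\rho)^nq$ and \eqref{eq:gen} holds whenever $|1+s|>1+\rho$.

\emph{Step 1: bounds on the circle $1+s=\omega e^{\mathrm i\psi}$, $|\psi|\le\pi$.} Here $|s|\ge2\rho$ and $|s|\asymp2\rho+|\psi|$. Also $|s+\kappa_i|\ge\omega-(1-\kappa_i)\ge\kappa_i$, so $|s|+\kappa_i\le3|s+\kappa_i|$. In particular $|K(s)|\le3K(|s|)\lesssim1\wedge(\mu_1/|s|)$. Next,
\begin{equation}\label{eq:D}
D(s)=K(\rho)-K(s)=(s-\rho)\sum_i\frac{\mu_i^2}{(\rho+\kappa_i)(s+\kappa_i)} .
\end{equation}
The point $1+s$ lies outside the disk with diameter $[0,1]$, so it sees this segment under an angle below $\pi/2$. The numbers $s+\kappa_i=(1+s)-(1-\kappa_i)$ therefore lie in a sector of opening $\pi/2$. By \eqref{eq:D}, $|D(s)|\ge D(|s|)/\sqrt2$. On $[\rho,\infty)$ the function $D$ is increasing and concave with $D(\rho)=0$, so $D(2s)\le3D(s)$ for real $s\ge2\rho$. In integrals over $\psi$ we may thus replace $|s|$ by $2\rho+|\psi|$.

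\emph{Step 2: the weights.} For real $s\ge2\rho$ we have $q_i(s)\lesssim(1\wedge\mu_1/s)\,q_i$. Parseval's identity and \eqref{eq:gen} give
\begin{equation}\label{eq:par1}
\sum_n\omega^{-2n-2}(v_i^n)^2\lesssim I_2q_i^2 .
\end{equation}
The generating function of $v_i^{n+1}-v_i^n$ is
\[
\frac{sq_i(s)}{D(s)}-\mu_i=\frac{\mu_i}{s+\kappa_i}\Bigl(\frac{sK(s)}{D(s)}-\kappa_i\Bigr).
\]
We have $\int_0^\infty\kappa_i^2(s+\kappa_i)^{-2}ds\le2\mu_1$ and $\mu_is^2(s+\kappa_i)^{-2}\le2sq_i(2s)$. Parseval's identity therefore gives
\begin{equation}\label{eq:par2}
\sum_n\omega^{-2n-2}\frac{(v_i^{n+1}-v_i^n)^2}{\mu_i}\lesssim g_i,\qquad
g:=\mu_1\mu+\int_{2\rho}^\infty\Bigl(1\wedge\frac{\mu_1}s\Bigr)^2\frac{s\,q(2s)}{D(s)^2}\,ds .
\end{equation}
Expanding $q(2s)$ by \eqref{eq:gen} shows that $g=\sum_n\pi_nv^n$ with $\pi_n\ge0$ and
\begin{equation}\label{eq:mass}
\sum_n\pi_n\omega^n=\mu_1+\int_{2\rho}^\infty\Bigl(1\wedge\frac{\mu_1}s\Bigr)^2\frac{D(2s)}{D(s)^2}\cdot\frac s{2s-2\rho}\,ds\le\mu_1+3I_1 .
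\end{equation}

\emph{Step 3: absorption.} Fix $N$. Let $X_t=\E[f_t\mid\cF_N]$ and $S=\sum_{t\ge0}\omega^{-2t}\E X_t^2$. The sum is finite, because $X_t=\|\eta_N\|_{v^{t-N}}^2$ for $t\ge N$. Orthogonality of martingale differences yields
\[
S=\sum_t\omega^{-2t}(\E f_t)^2+\sum_{j<N}\omega^{-2j}\,\E\sum_n\omega^{-2n-2}\Var\bigl(\|\eta_{j+1}\|_{v^n}^2\mid\cF_j\bigr).
\]
By Minkowski's inequality and \eqref{eq:par1}, the first sum is $\lesssim I_2Q_0^2$. By Lemma~\ref{lem:step}(3), \eqref{eq:par1} and \eqref{eq:par2}, the sum over $n$ is $\lesssim f_j\|\eta_j\|_g^2+\beta^2I_2f_j^2$. For $j<N$ we have $f_j=X_j$ and $\E[f_j\|\eta_j\|_g^2]=\sum_n\pi_n\E[X_jX_{j+n}]$. The Cauchy--Schwarz inequality gives $\sum_j\omega^{-2j}\E[X_jX_{j+n}]\le\omega^nS$. With \eqref{eq:mass} we obtain
\[
S\lesssim I_2Q_0^2+(\mu_1+I_1+\beta^2I_2)\,S .
\]
Move the last term to the left and let $N\to\infty$.
\end{proof}

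\subsection{Feedback Absorption for a Fractional Moment}\label{sec:frac}
Let $p=3/4$ and $\gamma=(1+\delta)\gms$ with $0\le\delta\le1/8$. By \eqref{eq:msbounds},
\begin{equation}\label{eq:near}
\mu_1\le\tfrac34,\quad\tfrac12\mu_i\le\kappa_i\le(2\mu_i)\wedge\tfrac12,\quad\tfrac23\le\sum_i\mu_i\le\tfrac94,\quad\beta^2\asymp\tfrac1R,\quad1\le K(0)\le1+4\delta .
\end{equation}
The last bound holds because each summand of \eqref{eq:ms} grows by a factor of at most $(1+\delta)(1+8\delta/3)$.

Fix a level $0<s\le\beta^2/5$ that separates fast modes from slow ones. Define
\[
U=\frac1s\Bigl(\nu+\sum_{\mu_i\le s}\mu_i\eta_i^2\Bigr),\quad
V=U+\sum_{\mu_i>s}\frac{\mu_i+s}{\kappa_i}\eta_i^2,\quad
\phi=\frac{\bar f}V,\quad\Delta=4\delta+2T(s).
\]
The weights of the fast modes lie in $[1/2,4]$, so $\phi\le2$. We ignore the absorbing state $\eta=0$, $\nu=0$, where all bounds are trivial.

\begin{lemma}[Gain from Concavity]\label{lem:gain}
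There is a universal $c_1>0$ such that
\begin{align}
\E V'&\le(1-s/4+\Delta\phi)V+\tfrac54sU,\label{eq:drift1}\\
\E V'^p&\le(1-3s/16+\Delta\phi-c_1\beta^2\phi^2)V^p+sU^p .\label{eq:drift2}
\end{align}
\end{lemma}

The term $\Delta\phi$ is what makes the mean diverge. In \eqref{eq:drift2} it is dominated by the two negative terms once $\Delta\ll\beta\sqrt s$. What remains is the error $U$ that returns from the slow modes, and the next lemma absorbs it.

\begin{lemma}[Fractional-Moment Absorption]\label{lem:frac}
There is a universal $\varepsilon\in(0,1/6]$ with the following property. Let $b>0$ satisfy
\begin{equation}\label{eq:tailcond}
\delta\le\varepsilon b,\qquad T(z)\le\varepsilon b\,(z/s)^{2/5}\quad\text{for }0<z\le s,
\end{equation}
so that $\Delta\le b$. Suppose that a function $G$ of $\eta$ satisfies
\begin{equation}\label{eq:G}
0\le G\le V^p,\qquad\E G'\le G-\tfrac18(s+b\phi)V^p+sU^p .
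\end{equation}
Then $(\E f_t^p)^{1/p}\lesssim\|\eta_0\|^2/(1+st)+\nu/s$ for all $t\ge0$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:frac}. Theorem~\ref{thm:lower} uses $G=V^p$. For Theorem~\ref{thm:marginal} we show, by hypercontractivity, that the $3/2$-moment of the risk grows in a finite truncation of the problem. This yields a correction to $V^p$ that improves the gain from order $\phi^2$ to order $\phi^{3/2}$.

\section{Conclusion}
For Gaussian linear regression with a power-law spectrum of large effective rank, the mean-square threshold is exact for a single run if and only if the dimension is infinite and the decay exponent is below two. In the other cases we determined how the gap scales. Our proofs are limited to Gaussian features and batch size one. We have not shown that $\delta_-=\delta_+$ when these numbers are positive, and our bounds need not match for irregular spectra. For $\lambda_i=i^{-a}$, the range $a_0\le a\le a_1$ is left undecided.

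\appendix
\section{One-Step Estimates and Fractional Absorption}
\subsection{Proof of Lemma~\ref{lem:step}}\label{app:onestep}
Let $\Lambda=\sum_iv_iu_i\eta_i$, $X=\sum_iv_iu_i^2$ and $\bar v=\E X=\la\mu,v\ra$. Then
\begin{equation}\label{eq:incr}
\|\eta'\|_v^2-\|\eta\|_v^2=-2\zeta\Lambda+\zeta^2X=\zeta(\bar v\zeta-2\Lambda)+\zeta^2(X-\bar v).
\end{equation}
Part (1) follows from H\"older's inequality, $\Var\Lambda\le\|v\|_\infty^2f$ and $\|X\|_{L^4}\lesssim\bar v$.

For part (2), write $\zeta^2=g^\top M_1g$ and $X=g^\top M_2g$, with $g$ a standard Gaussian sequence and $M_1,M_2$ symmetric. Then $\|M_1\|_F=\bar f$ and $\|M_2\|_F^2=\sum_i\mu_i^2v_i^2$. Only $\zeta^2X$ contributes to the Hermite component of degree four in \eqref{eq:incr}. Summing over the $24$ pairings, the variance of that component is
\[
4\|M_1\|_F^2\|M_2\|_F^2+4(\tr M_1M_2)^2+16\|M_1M_2\|_F^2\ge4\bar f^2\sum_i\mu_i^2v_i^2 .
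\]

For part (3), we have $\bar v\zeta-2\Lambda=\sum_i(\bar v-2v_i)u_i\eta_i$ and $\mu_i(\bar v-2v_i)=(Pv-v)_i-2\mu_i^2v_i$. Hence
\[
\Var(\bar v\zeta-2\Lambda)\le2\sum_i(Pv-v)_i^2\eta_i^2/\mu_i+8f\sum_i\mu_i^2v_i^2 .
\]
Lemma~\ref{lem:cited}(1) gives $\|X-\bar v\|_{L^4}^2\lesssim\Var X=2\sum_i\mu_i^2v_i^2$. Now apply H\"older's inequality to the last expression in \eqref{eq:incr}.\qed

\subsection{Proofs of Lemmas~\ref{lem:gain} and~\ref{lem:frac}}\label{app:frac}
\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Write $V=\|\eta\|_v^2+\nu/s$. By \eqref{eq:near}, $\la\mu,v\ra\le K(0)+2T(s)\le1+\Delta$. Also
\[
\sum_i\kappa_iv_i\eta_i^2\ge\sum_{\mu_i>s}(\mu_i+s)\eta_i^2\ge(\bar f-sU)+\tfrac s4(V-U).
\]
Substituting both bounds into \eqref{eq:mean} gives \eqref{eq:drift1}. In particular $\E V'\lesssim V$.

Since $\sum_{\mu_i\le s}\mu_i^2\le9s/4\le\beta^2/2$, Lemma~\ref{lem:step}(2) gives $\Var V'\ge\beta^2\bar f^2/2$. Apply Lemma~\ref{lem:poly} to $V'/\E V'$, and then bound $y^p$ by its tangent at $V$:
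\[
\E V'^p\le(\E V')^p-c(\E V')^{p-2}\Var V'\le V^p+pV^{p-1}(\E V'-V)-c_1\beta^2\phi^2V^p .
\]
Now \eqref{eq:drift2} follows from \eqref{eq:drift1} and $V^{p-1}U\le U^p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frac}]
For $j\ge0$ let $s_j=2^{-j}s$, $\varepsilon_j=2^{-7j/5}\varepsilon$, and $U_j=s^{-1}\sum_{s_{j+1}<\mu_i\le s_j}\mu_i\eta_i^2$. On block $j$ we have $\kappa_i\ge s_j/4$ and $s^{-1}\sum\mu_i^2\le2^{-j}T(s_j)\le\varepsilon_jb$. Thus $\E U_j'\le(1-s_j/4)U_j+\varepsilon_jb\bar f$. By \eqref{eq:drift1}, the function $W_j=U_j+\varepsilon_jV$ satisfies
\[
\E W_j'\le(1-s_j/4)W_j+2\varepsilon_j(s+b\phi)V .
\]
The tangent bound for $y^p$ and $W_j\ge\varepsilon_jV$ give
\[
\E W_j'^p\le(1-3s_j/16)W_j^p+\tfrac32\varepsilon_j^p(s+b\phi)V^p .
\]
Set $Z_j=W_j^p+24\varepsilon_j^pG$. Adding $24\varepsilon_j^p$ times \eqref{eq:G} and using $G\le V^p$, we get
\[
\E Z_j'\le(1-s_j/16)Z_j+24\varepsilon_j^psU^p .
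\]
Moreover $U^p\le\sum_jZ_j+(\nu/s)^p$ and $Z_j\lesssim2^{-jp}(\|\eta\|^2+\nu/s)^p$.

Let $z_t=\sum_j\E Z_j(\eta_t)$, which is finite, and let $h_t=\|\eta_0\|^{2p}(1+st)^{-p}+(\nu/s)^p$. For $e\in\{3/4,21/20\}$ we have $\sum_j2^{-je}(1-s_j/16)^t\lesssim(1+st)^{-e}$, as one sees by splitting the sum at $2^j=1+st$. Unrolling the recursion and summing over $j$ therefore gives
\[
z_t\le C_2h_t+\sum_{n<t}\mathsf k(t-1-n)(z_n+h_n),\qquad\mathsf k(n)\lesssim\varepsilon^ps(1+sn)^{-21/20},
\]
with constants independent of $\varepsilon$.

Split the convolution of $\mathsf k$ and $h$ at the midpoint. For $n\ge t/2$, use $h_n\le2h_t$ and $\sum_n\mathsf k(n)\lesssim\varepsilon^p$. For $n<t/2$, use $\mathsf k(t-1-n)\lesssim\varepsilon^p/t$ and $\sum_{n<t}h_n\lesssim th_t$. For small $\varepsilon$ this shows $\sum_{n<t}\mathsf k(t-1-n)h_n\le h_t/4$. By induction $z_t\le(2C_2+1)h_t$. The claim follows because $Z_0\ge(\varepsilon V)^p\ge(\varepsilon f/2)^p$.
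\end{proof}

\subsection{Large Stepsizes}
\begin{lemma}\label{lem:large}
There is a universal $L\ge8$ such that, if $\gamma\tr\Hb\ge L$, $\nu=0$ and $\eta_0\ne0$, then $\liminf_tt^{-1}\log f_t>0$ almost surely.
\end{lemma}
\begin{proof}
Choose $z>0$ so small that $v_i=1\wedge(\mu_i/z)$ has $\bar v=\la\mu,v\ra\ge L/2$. Let $Q=\|\eta\|_v^2$ and $\phi=f/Q\ge z$. In the notation of \eqref{eq:incr},
\[
Y:=Q'/Q=Y_0-2\Theta,\qquad Y_0=1+\zeta^2X/Q,\qquad\Theta=\zeta\Lambda/Q .
\]
Gaussian moments give $1+\bar v\phi/2\le\E Y\le\E Y_0\le1+3\bar v\phi$ and $\|\Theta\|_{L^2}\lesssim\phi$. By Lemma~\ref{lem:poly}, $\|\log(Y/Y_0)\|_{L^2}\le C$. On the event $|\Theta|\le1/4$ we have $\log(Y/Y_0)\ge-4|\Theta|$, and the complement has probability $\lesssim\phi^2$. So $\E\log Y\ge\E\log Y_0-C\phi$.

The Paley--Zygmund inequality and Lemma~\ref{lem:cited}(1) give $\PP(\zeta^2X\ge\bar vf/2)\ge c$. Using also Lemma~\ref{lem:poly} for $Y/\E Y$, we obtain
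\[
\E\log Y\ge\max\bigl\{c\log(1+\bar v\phi/2)-C\phi,\ \log(1+\bar v\phi/2)-C\bigr\}.
\]
If $\bar v\phi$ exceeds a large universal constant, the second entry is at least $1$. Otherwise the first is at least $(c'\bar v-C)\phi\ge z$, provided $L$ is large. The increments of $\log Q_t$ thus have conditional mean at least $1\wedge z$, and bounded conditional variance by Lemma~\ref{lem:poly}. The martingale strong law and $f\ge zQ$ finish the proof.
\end{proof}

\section{Proofs of Main Theorems and Corollaries}
\subsection{Proof of Theorem~\ref{thm:upper}}
\emph{Step 1: removing the label noise.} Given the features, $\eta_t$ is the noiseless iterate $\eta_t^0$ plus a centered Gaussian vector. Projecting onto $\eta_t^0$ gives $\|\eta_t\|_\mu\ge\bigl|\|\eta_t^0\|_\mu+Z\bigr|$, with $Z$ a centered Gaussian variable. If $Z$ is nondegenerate, its density at $y$ is at most $1/|y|$. Hence $\PP(\|\eta_t\|_\mu<t^{-2}\|\eta_t^0\|_\mu)\lesssim t^{-2}$. By the Borel--Cantelli lemma it suffices to treat $\nu=0$.

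\emph{Step 2: the mean growth rate.} Let $\tau=\tau(\lambda)$ and $\gamma>(1+14L\tau)\gms$. By Lemma~\ref{lem:large} we may assume $\gamma\tr\Hb<L$, which forces $\tau\le1/9$ by \eqref{eq:msbounds}. Write $J=J(\lambda)$. Since $J\ge\lambda_1/(2\tr\Hb)$, we have $\mu_1\le2LJ\le1/2$.

The summands $\omega_i$ of \eqref{eq:ms} add up to one and satisfy $\omega_i\le3\lambda_i/\tr\Hb$. Therefore
\[
K(\gamma\lambda)\ge\frac\gamma\gms\sum_i\omega_i\Bigl(1-\frac\lambda{\lambda+2\lambda_i(1-\gms\lambda_i)}\Bigr)>(1+9\tau)\Bigl(1-\frac92\tau\Bigr)\ge1 .
\]
So $K(\rho)=1$ for some $\rho>\gamma\lambda$, and $\rho\le L\mu_1\lesssim J$.

For $s\ge2\rho$, \eqref{eq:D} gives $D(s)\ge\frac s8\sum_i\mu_i^2/(s+\mu_i)^2$, while $K(s)\le\sum_i\mu_i^2/(s+\mu_i)$. Thus $1/D(s)=1+K(s)/D(s)\le9A(s/\gamma)$. As $A\le2$ on $[\lambda_1,\infty)$, we get $I_j\lesssim\mu_1+\gamma\int_\lambda^{\lambda_1}A(z)^jdz$. Together with $\beta^2\le L^2/R$ this shows
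\[
\mu_1+I_1+\beta^2I_2\lesssim J .
\]
Hence Lemma~\ref{lem:second} applies when $J$ is small.

\emph{Step 3: the almost sure growth rate.} Let $Y_t=Q_{t+1}/((1+\rho)Q_t)$, which has conditional mean one, and let $\chi_t=\Var(Y_t\mid\cF_t)$. Note that $\rho\le f_t/Q_t\le\rho+2\mu_1\lesssim J$. We have $(Pq-q)_i^2/\mu_i\le\rho q_i$, so Lemma~\ref{lem:step}(3) gives
\[
\chi_t\lesssim J\rho+\beta^2f_t^2/Q_t^2 .
\]
Let $n=\lfloor1/\rho\rfloor$ and $M_t=\prod_{j<t}Y_j$. Let $t_1$ be the minimum of $n$ and the first time at which $M_t\notin[1/2,2]$. For $t<t_1$ we have $Q_t\ge Q_0/2$, and $(1+2\rho)^{2n}\le e^4$. By Lemma~\ref{lem:second},
\[
\E\sum_{t<t_1}\chi_t\le C_1J,\qquad\text{and so}\qquad\E(M_{t_1}-1)^2=\E\sum_{t<t_1}M_t^2\chi_t\le4C_1J .
\]
For small $J$ this gives $\PP(t_1<n)\le1/2$ and $\E t_1\ge1/(4\rho)$. Consequently $\E\sum_{t<t_1}(\chi_t-4C_1J\rho)\le0$ for every $\eta_0\ne0$.

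Restart this construction at $t_1$ and continue. This cuts time into blocks of lengths between $1$ and $n$. The block sums of $\chi_t-4C_1J\rho$ are bounded, and by the strong Markov property they have nonpositive conditional means. The martingale strong law gives $\limsup_NN^{-1}\sum_{t<N}\chi_t\le4C_1J\rho$ almost surely.

By Lemma~\ref{lem:poly}, $\E[\log Y_t\mid\cF_t]\ge-C\chi_t$ and $\E[\log^2Y_t\mid\cF_t]\le C$. A second use of the strong law shows that, almost surely,
\[
\liminf_NN^{-1}\log Q_N\ge\log(1+\rho)-CJ\rho\ge\rho/2 .
\]
Since $f_N\ge\rho Q_N$, the stepsize $\gamma$ is explosive.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Work in the setting of Section~\ref{sec:frac}. Let $\vartheta^2=\frac32c_0\beta^2$, so that $\mu_i\le\vartheta^2/i^2$ for $i>k^*$. Choose
\[
s=(\vartheta/k^*)^2,\qquad b=\tfrac14\beta\sqrt{c_1s}.
\]
For $z\le s$ we have $T(z)\le k^*z+\int_0^\infty z\wedge(\vartheta/x)^2\,dx\le3\vartheta\sqrt z$. If $c_0$ is a small universal constant, then $s\le\beta^2/5$ and the second condition in \eqref{eq:tailcond} holds. Since $b\asymp1/(Rk^*)$, the first condition holds for $\delta\le c/(Rk^*)$.

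Now $\Delta\phi+b\phi/8\le2b\phi\le s/16+c_1\beta^2\phi^2$. By \eqref{eq:drift2}, the function $G=V^p$ satisfies \eqref{eq:G}. Lemma~\ref{lem:frac} gives the risk bound, because $1/s\asymp R(k^*)^2$, $1/\gamma\asymp\tr\Hb$ and $f_t=2\gamma\cE_t$. The risk bound implies stability.\qed

\subsection{Proof of Theorem~\ref{thm:marginal}}
Note that $\Gamma\ge2$, so universal constants can be absorbed into powers of $\Gamma$. Let $\ell=\lceil C_3\Gamma^2\rceil$ for a large universal $C_3$, and let $\gamma=(1+\delta)\gms$ with $0\le\delta\le1/\ell$. Put $s_*=\gamma\lambda\ge1/\Gamma$ and $k=\#\{i:\mu_i\ge s_*\}$. Then $m\le k\le3\Gamma$.

Consider the noiseless recursion on the first $k$ coordinates:
\[
h_t=(I-u_tu_t^\top)h_{t-1},\qquad u_t\sim\mathcal N(0,\mathrm{diag}(\mu_1,\dots,\mu_k)),\qquad F_t=\|h_t\|_\mu^2 .
\]
In Steps 1 and 2, the symbols $P$, $v^n$ and $D$ refer to this truncated problem. The quantities $T$ and $\beta$ keep their original meaning.

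\emph{Step 1: the fluctuation feedback has gain at least two.} Define
\[
\pi_n=\frac12\sum_{i\le m}\Bigl(\mu_iv_i^n-\frac{|v_i^{n+1}-v_i^n|}{\mu_i}\Bigr)_+^2 .
\]
We claim that $\sum_{n<\ell}\pi_n\ge2$. By the Cauchy--Schwarz inequality and \eqref{eq:near}, $\la\mu,v\ra^2\le(1+4\delta)\sum_i\kappa_iv_i^2$. So the symmetric matrix $P$ has spectrum in $[0,1+2\delta]$. On this interval $\sum_{n<\ell}x^{2n}(1-x)^2\le e^4(1-x+4\delta)$. Hence
\begin{equation}\label{eq:diff}
\sum_{n<\ell}\|v^{n+1}-v^n\|^2\le e^4\la\mu,(I-P+4\delta I)\mu\ra\lesssim\mu_1\beta^2\lesssim\mu_1^2 .
\end{equation}

Let $i\le m$ and $s\in[s_*,\mu_m]$. Since $\sum_{j\le d}\mu_j^2/\kappa_j\ge1$,
\[
0<D(s)\le\sum_{j\le k}\frac{\mu_j^2s}{\kappa_j(s+\kappa_j)}+\sum_{j>k}\frac{\mu_j^2}{\kappa_j}\le4T(s).
\]
By \eqref{eq:gen}, $\sum_n(1+s)^{-n-1}v_i^n\ge1/(12T(s))\ge1/27$. As $v_i^n\le(1+2\delta)^n\beta$, the terms with $n\ge\ell$ contribute at most $C/(\ell s^2)\le1/54$. Lemma~\ref{lem:cited}(3) now gives
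\[
\sum_{n<\ell}(v_i^n)^2\gtrsim\sum_{n,n'<\ell}\frac{v_i^nv_i^{n'}}{n+n'+1}=\int_0^\infty\Bigl(\sum_{n<\ell}\frac{v_i^n}{(1+s)^{n+1}}\Bigr)^2ds\gtrsim\int_{s_*}^{\mu_m}\frac{ds}{T(s)^2}.
\]
Combining this with \eqref{eq:diff} and $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$, we get
\[
\sum_{n<\ell}\pi_n\ge c\,m\mu_m^2\int_{s_*}^{\mu_m}\frac{ds}{T(s)^2}-C\frac{\mu_1^2}{\mu_m^2}.
\]
Since $T(\gamma z)\asymp\tau(z)$ and $\gamma\asymp1/\tr\Hb$, the claim follows from \eqref{eq:overlap}.

\emph{Step 2: the $3/2$-moment grows.} Let $\mathcal O$ be the Ornstein--Uhlenbeck operator of Lemma~\ref{lem:cited}(1), acting on all the samples. Put $\Sigma_t=\mathcal O(h_th_t^\top)\succeq0$ and $\widetilde F_t=\mathcal OF_t=\sum_i\mu_i(\Sigma_t)_{ii}$. By independence, $\Sigma_t$ is obtained by applying $\mathcal O$ to $(I-u_tu_t^\top)\Sigma_{t-1}(I-u_tu_t^\top)$ in the variable $u_t$ alone. As $\mathcal O$ preserves means, $\E[\widetilde F_{t+n}\mid\cF_t]=\sum_iv_i^n(\Sigma_t)_{ii}$.

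Fix $\Sigma\succeq0$ and $v\ge0$. Write $u_i=\sqrt{\mu_i}\,g_i$ and $\widetilde F=\sum_i\mu_i\Sigma_{ii}$. Expand $\sum_jv_j[(I-uu^\top)\Sigma(I-uu^\top)]_{jj}$ in Hermite polynomials. The coefficient of $g_i^2-1$ is half the expected second derivative in $g_i$, which equals
\[
\mu_iv_i\widetilde F+\Sigma_{ii}\bigl((Pv-v)_i+2\mu_i^2v_i\bigr)\ge\widetilde F\Bigl(\mu_iv_i-\frac{|(Pv-v)_i|}{\mu_i}\Bigr).
\]
The operator $\mathcal O$ halves this coefficient, and $\Var(g_i^2)=2$. So the martingale expansion of $\widetilde F_t$ shows that $y_t=\E\widetilde F_t^2$ satisfies
\[
y_t\ge(\E F_t)^2+\sum_{n<t}\pi_ny_{t-1-n}.
\]
We have $\E F_t\ge2^{-t}F_0$. By Step 1 and induction, $y_t\ge2^{\lfloor t/\ell\rfloor}4^{-\ell}F_0^2$. At $t_0=\ell(2\ell+2)$, hypercontractivity gives $\|F_{t_0}\|_{L^{3/2}}\ge\sqrt{y_{t_0}}\ge2F_0$. In particular,
\begin{equation}\label{eq:growth}
\E F_{t_0}^{3/2}\ge2F_0^{3/2}\qquad\text{for every }h_0\in\mathbb R^k .
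\end{equation}

\emph{Step 3: a function with upward drift.} Let $\Psi(h_0)=\sum_{t<t_0}2^{-t/t_0}\E F_t^{3/2}$. By \eqref{eq:growth}, $\E\Psi(h_1)\ge2^{1/t_0}\Psi(h_0)$. The function $\Psi^{1/3}$ is a norm on $\mathbb R^k$, and it is invariant under sign changes of the coordinates. Rescale $\Psi$ so that its largest value on the basis vectors is one, attained at index $j$. Then $|h_j|^3\le\Psi(h)\le(k\|h\|^2)^{3/2}$.

Return to the full recursion, with label noise, and evaluate $\Psi$ on the first $k$ coordinates of $\eta$. Given the first $k$ coordinates of $u$, the first $k$ coordinates of $\eta'$ have the truncated update as their conditional mean. So Jensen's inequality gives $\E\Psi'\ge2^{1/t_0}\Psi$. By \eqref{eq:mean}, also $\E\Psi'\ge(\E\eta_j'^2)^{3/2}\ge(s_*\bar f)^{3/2}$. Average these two bounds with weights $2^{-1/t_0}$ and $1-2^{-1/t_0}$. For some $M=\Gamma^C$ we obtain
\begin{equation}\label{eq:Psi}
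\E\Psi'\ge\Psi+\bar f^{3/2}/M,\qquad0\le\Psi\le M\bar f^{3/2},\qquad\|\Psi'\|_{L^2}\le M\bar f^{3/2}.
\end{equation}
The last two bounds use $\Psi\le(kf/s_*)^{3/2}$ and $\|f'\|_{L^3}\lesssim\E f'\lesssim\bar f$.

\emph{Step 4: the corrected Lyapunov function.} For $s\le\beta^2/5$, take $V$ from Section~\ref{sec:frac}. Convexity gives $V'^{-p}\ge V^{-p}(1-|V'-V|/V)$, and $\|V'-V\|_{L^2}\lesssim\bar f$ by Lemma~\ref{lem:step}(1). By \eqref{eq:Psi} and the Cauchy--Schwarz inequality,
\[
\E[V'^{-p}\Psi']\ge V^{-p}\Psi+\bigl(\phi^{3/2}/M-CM\phi^{5/2}\bigr)V^p .
\]
Let $G=V^p-(c\beta^2/M)V^{-p}\Psi$. Recall that $\phi\le2$. For small $c$ we have $0\le G\le V^p$, and the $\phi^{5/2}$ term is dominated by the term $c_1\beta^2\phi^2$ in \eqref{eq:drift2}. Thus
\[
\E G'\le G+\bigl(-3s/16+\Delta\phi-c\beta^2M^{-2}\phi^{3/2}\bigr)V^p+sU^p .
\]
We have $\beta\ge1/\Gamma$ and $x^{1/3}y^{2/3}\le x+y$. So there is a universal $C_4$ such that $b=\Gamma^{-C_4}s^{1/3}$ satisfies $2b\phi\le s/16+c\beta^2M^{-2}\phi^{3/2}$. Hence \eqref{eq:G} holds whenever $\Delta\le b$.

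Finally, the decay assumption gives $T(z)\lesssim Bz^{2/5}\le\Gamma s^{2/5}(z/s)^{2/5}$. Because $2/5>1/3$, the choice $s=\Gamma^{-C_5}$ with $C_5$ large gives both $s\le\beta^2/5$ and the second condition in \eqref{eq:tailcond}. Lemma~\ref{lem:frac} then applies for all $\delta\le(1/\ell)\wedge(\varepsilon b)$, and this number is at least $\Gamma^{-C}$.\qed

\subsection{Proofs of Corollaries~\ref{cor:power} and~\ref{cor:pure}}
\begin{proof}[Proof of Corollary~\ref{cor:power}]
Constants here depend on $a$ and $\theta$. The gap is invariant under rescaling of $\Hb$, so multiply $\Hb$ by $r^a$. Then $\lambda_1\le1$, $\lambda_r\asymp1$, and $\tr\Hb\asymp\tr\Hb^2\asymp R\asymp r$. Put $\alpha=1-1/a$. For $z\le\lambda_1$, every $i\le d\wedge rz^{-1/a}$ has $\lambda_i\gtrsim z$. The numerator of $A$ is at most $\tr\Hb$, and $\lambda_i\le(r/i)^a$. Therefore
\[
A(z)\lesssim z^{-\alpha}+\frac r{dz},\qquad\tau(z)\lesssim z^\alpha\wedge\frac{dz}r,
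\]
\[
J(\lambda)\lesssim\frac1r+\frac{\log(1/\lambda)}d+\frac1{r^2}\int_\lambda^1z^{-2\alpha}dz+\frac1{d^2\lambda}.
\]
Terms involving $d$ are omitted if $d=\infty$. For $a<2$ and $d=\infty$ we get $J(0)\lesssim1/r$, and Theorem~\ref{thm:upper} gives $\delta_+=0$.

In the remaining cases with $a\ne2$, let $n=d$ if $a<2$, and $n=d\wedge r^{a/(a-2)}$ if $a>2$. Then $r\le n<\infty$. Take $\lambda=C'/n^2$. For $a>2$ we have $2\alpha-1=(a-2)/a$, so the integral term in $J(\lambda)$ is $\lesssim(C')^{1-2\alpha}$. For $a<2$ it is $\lesssim r^{-2}$. Thus $J(\lambda)$ is as small as required once $C'$, and then $r_0$, are large. Theorem~\ref{thm:upper} gives $\delta_+\lesssim\tau(\lambda)\lesssim1/(rn)$. On the other side, $k^*\le d$ and $i^2\lambda_i\le r^ai^{2-a}$ imply $k^*\lesssim n$. Theorem~\ref{thm:lower} gives $\delta_-\gtrsim1/(rn)$.

For $a=2$, take $\lambda=\max\{e^{-c'r^2},C'/d^2\}$ with $c'$ small and $C'$ large. Theorem~\ref{thm:upper} gives $\delta_+\lesssim\sqrt\lambda$. Next, apply Theorem~\ref{thm:marginal} with $m=r$ and $B\asymp r$. The left side of \eqref{eq:overlap} is $\gtrsim r^{-2}\log(\lambda_m/\lambda)$, so $\lambda=e^{-C''r^2}$ is admissible for large $C''$. This gives $\delta_-\ge e^{-O(r^2)}$. If $d<\infty$, Theorem~\ref{thm:lower} also gives $\delta_-\gtrsim d^{-2}$. These three bounds prove the claim.
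\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
If $\sup_ii^2\lambda_i<\infty$, then $\tau(z)=O(\sqrt z)$. The integral in \eqref{eq:overlap} diverges as $\lambda\to0$, so Theorem~\ref{thm:marginal} applies with $m=1$. This proves part (1), and part (2) for $a\ge2$.

Let $\lambda_i=i^{-a}$. For $5/3\le a<2$ we have $\tr\Hb\asymp1$ and $\tau(z)\lesssim z^{1-1/a}$. Hence $\int_0^1\tau(z)^{-2}dz\gtrsim1/(2-a)$, and Theorem~\ref{thm:marginal} applies when $a$ is close to $2$. For $1<a\le8/7$ and $z\le1$,
\[
\sum_i\frac{\lambda_i^2}{z+\lambda_i}\le z^{-1/4}\sum_i\lambda_i^{5/4}\lesssim z^{-1/4},\qquad
z\sum_i\frac{\lambda_i^2}{(z+\lambda_i)^2}\ge\frac z4\lfloor z^{-1/a}\rfloor\ge\frac{z^{1/8}}8 .
\]
So $A(z)\lesssim z^{-3/8}$ and $J(0)\lesssim1/\tr\Hb\le a-1$. Theorem~\ref{thm:upper} applies when $a$ is close to $1$.
\end{proof}

\section{Auxiliary Lemmas}
By a \emph{quartic} we mean a polynomial of degree at most four in independent standard Gaussian variables, or an $L^2$ limit of such polynomials. The bounds below do not depend on the number of variables and pass to these limits.

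\begin{lemma}[Inequalities from Prior Work]\label{lem:cited}
\leavevmode
\begin{enumerate}
\item \textup{(Hypercontractivity; \citealp[Chapter~5]{janson1997}.)} Let $\mathcal OF(g)=\E[F((g+\tilde g)/\sqrt2)\mid g]$, where $g,\tilde g$ are independent standard Gaussian vectors. Then $\|\mathcal OF\|_{L^2}\le\|F\|_{L^{3/2}}$, and $\mathcal O$ multiplies Hermite polynomials of degree $n$ by $2^{-n/2}$. Every quartic $Y$ satisfies $\|Y\|_{L^4}\lesssim\|Y\|_{L^1}$.
\item \textup{(\citealp{carbery2001}.)} Every nonzero quartic satisfies $\PP(|Y|\le y\|Y\|_{L^2})\lesssim y^{1/4}$ for $y>0$.
\item \textup{(Hilbert's inequality; \citealp[Chapter~9]{hardy1952}.)} For $x_n\ge0$, we have $\sum_{n,n'\ge0}x_nx_{n'}/(n+n'+1)\le\pi\sum_nx_n^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Jensen Gaps of Quartics]\label{lem:poly}
If $Y\ge0$ is a quartic with $\E Y=1$, then
\[
\E\log^2Y\le C,\qquad\E\log Y\ge-C\Var Y,\qquad\E Y^{3/4}\le1-c\Var Y .
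\]
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:cited}(2) and $(\log y)_+^2\le y$. For the second, use
\[
\log y\ge(y-1)-2(y-1)^2-|\log y|\,\mathbf 1\{y<1/2\}.
\]
The last term has mean $\lesssim\PP(Y<1/2)^{1/2}\lesssim\|Y-1\|_{L^4}^2\lesssim\Var Y$. For the third, Taylor's theorem gives $y^{3/4}\le1+\frac34(y-1)-\frac3{32}(y-1)^2/(1+y)^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:cited}(1),
\[
\E\frac{(Y-1)^2}{(1+Y)^2}\ge\frac{(\E|Y-1|)^2}{\E(1+Y)^2}\gtrsim\Var Y .\qedhere
\]
\end{proof}

\end{document}
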